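# Optimal Separation for Clustering Non-Spherical Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakshi and Kothari showed how to cluster an equi-weighted mixture of $k$ *reasonable* distributions, those with certifiably hypercontractive quadratic forms and certifiably anti-concentrated projections, at separation $\mathrm{poly}(k)^k$. We determine how far this separation can be lowered. Suppose anti-concentration is imposed on $m$-fold convolutions ($m=4$ in their definition, $m=2$ in their program), and the constant in the definition is large enough. The thresholds for small constant misclassification error are then

- $\Theta(k^m\sqrt{\log k})$ for mean separation,
- $k^{2m}$, up to logarithmic factors, for spectral separation,
- $\Theta(\log k)$ for relative Frobenius separation.

The lower bounds hold without outliers and with unlimited time and samples. They come from widely separated Gaussian mixtures that are themselves reasonable. The upper bounds come from a sum-of-squares algorithm for nonsingular components that tolerates a fraction $c/k$ of outliers. For fixed $k$ and condition number $\kappa$, it solves $O(\log\kappa)$ semidefinite programs of polynomial size.

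We also show that certifying one cluster at a time, as Bakshi and Kothari do, cannot reach the spectral threshold. A reasonable but spurious cluster can exist at separation $k^{4m}$.

## 1 Introduction

Bakshi and Kothari [BK20] isolated analytic properties that make a mixture with unknown, unequal covariances clusterable: quadratic forms should concentrate, and linear forms should anti-concentrate. They call such distributions reasonable. Their algorithm clusters a mixture of $k$ of them, in the presence of outliers, when every pair is $\mathrm{poly}(k)^k$-separated in mean, in spectrum, or in relative Frobenius distance.

How much separation do these properties really need? For Gaussian components, mean separation $O(\sqrt{\log k})$ is statistically sufficient. The same holds for subgaussian components with identity covariance [HL18, KSS18, DHPT24]. One might hope that anti-concentration extends this to unknown covariances. We show that it does not, and we find the correct thresholds.

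**Techniques.** We build a mixture $M$ of $k$ Gaussians, concentrated near pairwise skew flats in dimension $O(\log k)$. Any two components are split by a hyperplane with a very large margin, and yet $M$ is itself reasonable. A product of copies of $M$ then has several unrelated decompositions into separated reasonable components. For the upper bounds, we replace the simultaneous intersection bounds of [BK20] by bounds that hold on average over a cover of the data.

### 1.1 Our Results

**Definition 1.1 (Separation).** A mixture with means $\mu_r$ and covariances $\Sigma_r\succ0$ is $(\Delta_{\rm mean},\Delta_{\rm spec},\Delta_{\rm Frob})$-separated if each pair $r\ne r'$, in some order, has one of these properties.

1. *Mean separation:* $\langle\mu_r-\mu_{r'},v\rangle^2\ge\Delta_{\rm mean}^2\,v^\top(\Sigma_r+\Sigma_{r'})v$ for some $v\neq0$.
2. *Spectral separation:* $v^\top\Sigma_{r'}v\ge\Delta_{\rm spec}\,v^\top\Sigma_rv$ for some $v\ne0$.
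3. *Frobenius separation:* $\|R-I\|_F\ge\Delta_{\rm Frob}\max(1,\|R\|_{op})$, where $R=\Sigma_r^{-1/2}\Sigma_{r'}\Sigma_r^{-1/2}$.

The definition in [BK20] has one parameter $\Delta$ and omits the maximum with 1. For $\Delta_{\rm Frob}\le\Delta$, their third condition implies either ours or spectral separation $\Delta/\Delta_{\rm Frob}$.

We write $f\le_{\rm sos}g$ if $g-f$ is a sum of squares.

**Definition 1.2 (Reasonable Distributions).** Let $m\in\{1,2,4\}$. Let $x,x_1,x_2,\dots$ be independent draws from an isotropic distribution $\mathcal D$, and let $y=(x_1-x_2+\cdots)/\sqrt m$ be the alternating sum of $m$ of them. We call $\mathcal D$ *$(C,m)$-reasonable* if:

- **(R1)** $\mathbb E(x^\top Bx-\operatorname{tr}B)^h\le(Ch)^h\|B\|_F^h$ for all symmetric $B$ and even $h$.
- **(R2)** $\Pr[|\langle y,v\rangle-a|\le\delta]\le C\delta$ for all unit $v$, all $\delta>0$, and $a=0$. If $m=1$, we require this for all $a\in\mathbb R$.

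It is *certifiably* so if, in addition, (R1) holds with $\le_{\rm sos}$, and for each $\delta\in(0,1]$ there is an even polynomial $f_\delta\ge\mathbf 1_{[-\delta,\delta]}$ of degree at most $2s=2s(\delta)$ such that
$$\mathbb E\,q_\delta(\langle y,v\rangle,\|v\|^2)\le_{\rm sos}C\delta\|v\|^{2s},\qquad q_\delta(z,S):=S^sf_\delta(z/\sqrt S).$$
We use the same names for invertible affine images of $\mathcal D$.

Condition (R1) combines centered hypercontractivity with bounded variance. The definition in [BK20] has $m=4$, and their constraint system has $m=2$. The case $m=1$ says that every projection has bounded density.

**Theorem 1.3 (Main Result, Separation Lower Bounds).** There is an absolute constant $C$ such that the following holds for $m\in\{1,2,4\}$ and all large $k$. In each case below there are a certifiably $(C,m)$-reasonable $\mathcal D$ and 200 equi-weighted mixtures of $k$ affine images of $\mathcal D$, all equal as distributions. In each mixture, every pair of components has:

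- **(a)** both mean separation $k^m\sqrt{\ln k}$ and spectral separation $k^{2m}$; or
- **(b)** mean separation $k/\ln^{3/2}k$, with the components translates of one another; or
- **(c)** Frobenius separation $\ln k$.

Given $n\ge k^3$ uncorrupted i.i.d. samples and knowledge of $\mathcal D$, every algorithm misclassifies at least 99% of the points in expectation for one of the 200 mixtures. The dimension is $d=O(\log^2k)$, and $s(\delta)=O(d/\delta^4)$.

The examples also have certifiably hypercontractive and anti-concentrated four-fold convolutions, for all sign patterns, as [BK20] require. Their sampling model has exactly $n/k$ points per cluster. An i.i.d. sample is an $O(\sqrt{k/n})$-corruption of such a sample in expectation, so the lower bound carries over for any fixed positive outlier rate.

An $\epsilon$-corruption replaces an arbitrary $\epsilon$-fraction of the sample.

**Theorem 1.4 (Outlier-Robust Clustering at the Threshold).** For $m\in\{2,4\}$ and $C\ge1$ there are $c,C'>0$ such that the following holds. Let $\eta\in(0,1/2)$ and $\epsilon\le c/k$. Consider $k\ge2$ certifiably $(C,m)$-reasonable components, with known polynomials $f_\delta$ and $I\preceq\Sigma_r\preceq\kappa I$ for a known $\kappa\ge2$. Assume
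$$\Delta_{\rm mean}\ge C'\Big(\frac k\eta\Big)^m\sqrt{\log\frac k\eta},\qquad \Delta_{\rm spec}\ge C'\Big(\frac k\eta\Big)^{2m}\log^{2m+2}\frac k\eta,\qquad \Delta_{\rm Frob}\ge C'\log\frac k\eta.\tag{1.1}$$
Given an $\epsilon$-corruption of $n/k$ samples from each component, an algorithm misclassifies an $O(\eta+\epsilon)$-fraction of the points with probability at least $0.99$.

It needs $n\ge n_0d^{O(s)}$, where $n_0$ does not depend on $d$ or $\kappa$, and $s\ge C'\log(k/\eta)$ bounds $s(\delta)$ for $\delta\ge\mathrm{poly}(\eta/k)$. It solves $O(\log\kappa)$ semidefinite programs of size $n^t$, with $t=s\cdot(k/\eta)^{O(\log(k/\eta))}$, and does $n^t$ further work for each.

So the best single parameter $\Delta$ for $m=4$ is $k^8$, up to logarithms. The analysis in [BK20] shows that *every* reasonable subset of size $n/k$ is close to a true cluster. That statement needs the square of the true threshold.

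**Theorem 1.5 (A Spurious Cluster).** For $C$, $m$ and $k$ as in Theorem 1.3, there are certifiably $(C,m)$-reasonable $P_1,\dots,P_k$ with pairwise spectral separation $k^{4m}$, and measures $Q_r\le P_r$ of mass $1/k$ each, such that $\sum_rQ_r$ is certifiably $(C,m)$-reasonable.

The exponent $4m$ is also tight (Corollary 5.3).

**Discussion.**

*What remains open.* The spectral bounds differ by a polylogarithmic factor. We do not optimize the dependence on $\eta$ or the exponent $t$. For $m=1$, our matching upper bound is an identifiability statement (Corollary 5.3) and not an algorithm.

*Gaussians.* Theorem 1.3 concerns the reasonable class and is not a lower bound for Gaussian components. It does limit arguments for Gaussians that use only reasonableness. The mixture $M$ behind case (a) is reasonable, although its Gaussian components are at total variation distance $1-\exp(-\Omega(k^{2m}\log k))$.

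*Computation.* We treat semidefinite programs as exactly solvable.

### 1.2 Related Work

Diakonikolas, Hopkins, Kane and Karmalkar [DHKK20] treated Gaussians independently of [BK20]. Ivkov and Kothari [IK22] gave a $d^{\mathrm{poly}(k)}$-time clustering algorithm based on list-decodable covariance estimation with $\mathrm{poly}(k)$ error. Their running time depends on $k$ better than ours does. Later work widened the class of certifiable distributions [BKRTV24] and gave faster algorithms for special Gaussian mixtures [BS23, ABBKS24]. To our knowledge, none of these works identifies the separation that the reasonable class requires.

Sharp thresholds were known when distance is measured against the largest variance: $\sqrt{\log k}$ for spherical Gaussians [RV17] and $\sqrt k$ under bounded covariance [DKLP23]. Low-dimensional mixtures that imitate Gaussian moments appear in [DKPZ23].

Our constraint system and the use of a threshold polynomial follow [BK20]. Polynomial certificates of anti-concentration are due to [KKK19, RY20]. The conditioning step is from [BRS11, RT12]. Refining a covariance estimate one scale at a time is familiar from private estimation [KLSU19].

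## 2 Overview

**Skew flats.** Take $k$ random flats of dimension $p/4$ in $\mathbb R^p$, with $p=\Theta(\log k)$, and thicken each to width $\sigma$. Any two flats have common normal directions, along which they are $\Omega(\sqrt p)$ apart. But each direction is nearly normal to only $O(1)$ flats. A sum of $m$ samples is therefore narrow in a given direction with probability $O(k^{-m})$, and (R2) permits $\sigma\approx k^{-m}$.

**Averaging over candidate clusters.** The spurious cluster of Theorem 1.5 uses a small, atypical part of each component. Such clusters cannot cover the data. We prove that a random reasonable subset that covers the data evenly is usually close to one component.

**From pseudo-distributions to subsets.** That proof uses case analysis, which we keep outside the sum-of-squares system. Given rough covariance estimates, conditioning turns a pseudo-distribution into actual weighted subsets with reasonable tails. The constants in their tail bounds do not depend on how rough the estimates were. So the subsets supply estimates at the next finer scale, and errors do not accumulate.

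## 3 Preliminaries

We write $\gamma$ for the standard Gaussian measure. We use these standard facts about $\le_{\rm sos}$.

- A true inequality between quadratic forms holds with $\le_{\rm sos}$, also after substituting polynomials.
- If $0\le_{\rm sos}f\le_{\rm sos}g$, then $f^j\le_{\rm sos}g^j$.
- For even $h$, $(f_1+\dots+f_j)^h\le_{\rm sos}j^{h-1}\sum_if_i^h$.
- A univariate inequality on an interval or half-line has a sum-of-squares proof from the endpoint constraints, of about the same degree.

A *pseudo-expectation* $\tilde{\mathbb E}$ for a system of polynomial equations is a linear functional on polynomials of bounded degree. It maps 1 to 1, is nonnegative on squares, and vanishes on multiples of the equations. It obeys Hölder's inequality. Conditioning it on the value of a Boolean variable preserves the equations and lowers the degree by at most two.

**Fact 3.1 ([KOTZ14]).** Let $h$ be even. For uniform $s\in\{\pm1\}^p$, $\mathbb E\langle s,a\rangle^h\le_{\rm sos}h^{h/2}\|a\|^h$. For a polynomial $F$ of degree at most 2 with indeterminate coefficients, $\mathbb E_\gamma F^h\le_{\rm sos}h^h(\mathbb E_\gamma F^2)^{h/2}$.

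The Gaussian statement follows from the Boolean theorem by the central limit theorem, because the cone of sums of squares is closed.

**Fact 3.2 ([Rez95]).** Let $g$ be a form of degree $2j$ in $d$ variables whose values on the unit sphere lie in $[a,2a]$ for some $a>0$. Then $\|v\|^{2i}g(v)$ is a sum of squares for some $i=O(dj^2)$.

**Fact 3.3 (see [DG03]).** Let $\Pi$ be a uniformly random orthogonal projector of rank $p/4$ on $\mathbb R^p$, and let $v$ be a unit vector. Then $\Pr[\|\Pi v\|^2\le1/8]\le e^{-p/50}$. Also $\Pr[\chi^2_{p/2}\le p/4]\le e^{-p/50}$.

## 4 Separated Mixtures That Are Reasonable

In this section, implicit constants are absolute and $o(1)$ refers to $k\to\infty$. A *signed sum* of $j$ copies of a distribution is the law of $(\pm x_1\pm\dots\pm x_j)/\sqrt j$, for fixed signs and independent draws.

**Definition 4.1 (Disguised Distributions).** A distribution $M$ on $\mathbb R^p$ is *disguised* if the following holds. Let $\nu_0$ be any product of at most 200 factors, each equal to $M$ or $\gamma$. Let $\nu$ be any signed sum of $j\le4$ copies of $\nu_0$. Then:

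- **(D1)** For $F$ of degree at most 2 and even $h$, $\mathbb E_\nu F^h\le_{\rm sos}O(h)^h(\mathbb E_\gamma F^2)^{h/2}$, and $\mathbb E_\nu F^2=\Omega(\mathbb E_\gamma F^2)$.
- **(D2)** If $j\ge m$, the projection of $\nu$ on every unit vector has density $O(1)$.

It suffices to check (D2) for $\nu_0=M$. Indeed, some block of a unit vector has squared norm at least $1/200$, and adding an independent variable does not increase the maximum density.

**Lemma 4.2 (Disguised Implies Reasonable).** If $M$ is disguised, every such product $\nu_0$ is certifiably $(O(1),m)$-reasonable. If $\nu_0$ has dimension $d$, then $s(\delta)=O(d/\delta^4)$.

**Lemma 4.3 (Disguised Gaussian Mixtures).** For each case of Theorem 1.3 there are Gaussians $G_1,\dots,G_k$ in dimension $O(\log^2k)$ with the stated separation such that $M=\frac1k\sum_rG_r$ is disguised.

These two lemmas give the main theorem.

*Proof of Theorem 1.3.* A draw from $M^{\otimes200}$ has 200 independent labels, one for each factor. Conditioning on the $i$th label writes $M^{\otimes200}$ as an equi-weighted mixture with components
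$$M^{\otimes(i-1)}\otimes G_r\otimes M^{\otimes(200-i)},\qquad r\le k.$$
Each is an affine image of $\gamma\otimes M^{\otimes199}$. We let $\mathcal D$ be the isotropic version of this product and apply Lemma 4.2. The components agree outside the $i$th block, so they inherit the separation of the $G_r$.

Since $n\ge k^3$, with probability $1-o(1)$ each pair of values of each pair of labels occurs on at most $2n/k^2$ points. Fix any output partition into $k$ parts, and match it to each of the 200 labelings. The points that are correct for two given labelings use at most $k$ pairs of values, so there are at most $2n/k$ of them. By inclusion–exclusion, the 200 accuracies sum to at most $1+200^2/k$. Hence one of them has expectation at most $1/200+o(1)$. ∎

### 4.1 Certificates

*Proof of Lemma 4.2.* By (D1), $\mathbb E_\nu F^2=\Theta(\mathbb E_\gamma F^2)$, and so
$$\mathbb E_\nu F^h\le_{\rm sos}O(h)^h(\mathbb E_\nu F^2)^{h/2}\tag{4.1}$$
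for all $F$ of degree at most 2. This statement is affine invariant.

Minimizing over constant shifts of $F$ gives $\operatorname{Var}_\nu F=\Theta(\operatorname{Var}_\gamma F)$. Taking $F$ linear shows that $\nu$ has mean $\mu$ of norm $O(1)$ and covariance $\Sigma$ with eigenvalues $\Theta(1)$. For $F=(x-\mu)^\top B(x-\mu)$,
$$\operatorname{Var}_\nu F=O\big(\|B\|_F^2+\|B\mu\|^2\big)=O\big(\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2\big).$$
Applying (4.1) to $F-\mathbb E_\nu F$ certifies (R1). Condition (R2) follows from (D2).

It remains to certify (R2). Let $Y$ be a unit projection of the isotropic version of $\nu$, with $j\ge m$. By (D2) and (4.1), there is an absolute $C_0\ge1$ such that $Y$ has density at most $C_0$ and $(\mathbb EY^h)^{1/h}\le C_0\sqrt h$ for even $h$.

Let $t$ be the largest odd integer not exceeding $64C_0^2/\delta^2$. Put $R=8C_0\sqrt t$, so that $\delta\le R/t\le2\delta$. Define
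$$K(z)=\frac{\sin(t\arcsin(z/R))}{tz/R}.$$
This is an even polynomial of degree $t-1$, since the numerator is a Chebyshev polynomial up to sign. It satisfies

- $K(z)\ge2/\pi$ for $|z|\le R/t$,
- $|K(z)|\le\min(1,R/(t|z|))$ for $|z|\le R$,
- $|K(z)|\le(2|z|/R)^t$ for $|z|>R$.

So $f_\delta=4K^2$ dominates $\mathbf 1_{[-\delta,\delta]}$, and
$$\mathbb Ef_\delta(Y)\le16C_0R/t+4\cdot8^{-t}\le33C_0\delta.$$
The homogenization in $v$ of $66C_0\delta-\mathbb Ef_\delta(Y)$ therefore takes values in $[33C_0\delta,66C_0\delta]$ on the unit sphere. Fact 3.2 gives the certificate, with $s(\delta)=O(dt^2)$. ∎

Let $H_\alpha$ be the orthonormal Hermite polynomials, and set
$$\chi(M)=\sum_{\alpha\ne0}1000^{-|\alpha|}(\mathbb E_MH_\alpha)^2.$$

**Lemma 4.4 (Small Hermite Coefficients Suffice).** If $\chi(M)=o(1)$, then (D1) holds.

*Proof.* The quantity $1+\chi$ is multiplicative under products, and $\chi(\gamma)=0$. So a product of at most 800 factors has $\chi=\theta^2=o(1)$.

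Let $G$ be a polynomial of degree at most $i$ on the product space. Expand $G^2$ in the Hermite basis. Cauchy–Schwarz and Gaussian hypercontractivity give
$$|\mathbb EG^2-\mathbb E_\gamma G^2|\le\theta\,1000^i(\mathbb E_\gamma G^4)^{1/2}\le\theta\,3000^i\,\mathbb E_\gamma G^2.$$
The map forming a signed sum is linear and sends $\gamma$ to $\gamma$, so the same bound holds for $\nu$.

With $i=2$ we get the second part of (D1). The upper bound is an inequality between quadratic forms in the coefficients of $G$. Substituting $G=F^{h/2}$ gives $\mathbb E_\nu F^h\le_{\rm sos}2\cdot3000^h\,\mathbb E_\gamma F^h$. Now apply Fact 3.1. ∎

### 4.2 Proof of Lemma 4.3

**Case (a): mean and spectral separation.** Let $p$ be the least multiple of 4 with $p\ge200\ln k$, and let $\sigma=k^{-m}/3$. For each $r$, independently choose a uniformly random projector $\Pi_r$ of rank $p/4$ and a vector $g_r\sim\gamma$. Set $G_r=\mathcal N(\mu_r,\Sigma_r)$, where
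$$\mu_r=\sqrt{1-\sigma^2}\,(I-\Pi_r)g_r,\qquad\Sigma_r=\Pi_r+\sigma^2(I-\Pi_r).$$
We show that each required property holds with probability $1-o(1)$.

*Property (D1).* The average of $G_r$ over $g_r$ is exactly $\gamma$. So for $\alpha\ne0$, the variables $\mathbb E_{G_r}H_\alpha$ are independent, have mean 0, and have second moment at most 1 by Jensen's inequality. Therefore
$$\mathbb E\,\chi(M)\le\frac1k\sum_\alpha1000^{-|\alpha|}=\frac{(1-10^{-3})^{-p}}k\le k^{-3/4}.\tag{4.2}$$
Markov's inequality and Lemma 4.4 give (D1).

*Property (D2).* Take a $0.1$-net of the unit sphere of size at most $e^{3.1p}$. By Fact 3.3, the probability that some net point $v$ has $\|\Pi_rv\|^2\le1/8$ for 300 values of $r$ is at most $e^{3.1p}k^{300}e^{-6p}\le e^{-1.4p}$. Otherwise every unit $v$ has $\|\Pi_rv\|\ge1/4$ for all but at most 300 exceptional labels $r$.

Condition a signed sum of $j\ge m$ draws on its labels. Its projection on $v$ is then Gaussian. The variance is at least $1/64$ unless all the labels are exceptional, and it is always at least $\sigma^2$. So the density is at most $8+(300/k)^m/\sigma=O(1)$.

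*Mean separation.* The space $\ker\Pi_r\cap\ker\Pi_{r'}$ contains a subspace $E$ of dimension $p/2$. The projection of $\mu_r-\mu_{r'}$ on $E$ has squared norm distributed as $2(1-\sigma^2)\chi^2_{p/2}$. By Fact 3.3, this is at least $p/4$ for all pairs, except with probability $k^2e^{-p/50}=o(1)$. Both components have variance $\sigma^2$ on $E$. So the mean separation is at least $\sqrt{p/8}/\sigma\ge k^m\sqrt{\ln k}$.

*Spectral separation.* Fix a unit vector $v_r\in\ker\Pi_r$ for each $r$. By the same union bound, $\|\Pi_{r'}v_r\|^2\ge1/8$ for all $r'\ne r$. The ratio of variances along $v_r$ is then at least $1/(8\sigma^2)\ge k^{2m}$.

**Case (b): translates.** Repeat the construction with $\Pi_r=0$ and $\sigma=\ln^2k/k$. The proofs of (D1) and of mean separation are unchanged. The separation is at least $\sqrt{p/8}/\sigma\ge k/\ln^{3/2}k$.

For (D2), consider the slabs $|\langle x,v\rangle-a|\le2\sigma$, with $v$ in a $k^{-2}$-net of the sphere and $a\in\frac1k\mathbb Z\cap[-2k,2k]$. There are $e^{O(\ln^2k)}$ of them. Each contains a given $\mu_r$ with probability at most $2\sigma$. Since $\sigma k=\ln^2k$, a Chernoff bound shows that with probability $1-o(1)$ all of them contain $O(\sigma k)$ means.

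We also have $\max_r\|\mu_r\|\le k$ with probability $1-o(1)$. So every slab of half-width $\sigma$ contains $O(\sigma k)$ means. Summing over consecutive slabs, every unit projection of $M$ has density at most $\sum_{i\in\mathbb Z}O(e^{-(|i|-1)^2/2})=O(1)$. The same then holds for all signed sums of at most four copies.

**Case (c): Frobenius separation.** Let $p=\lceil81\ln^2k\rceil$. Choose $s_r\in\{\pm1\}^p$ independently and uniformly, and set $G_r=\mathcal N(0,I+\frac12\operatorname{diag}s_r)$.

With probability $1-o(1)$, any two of the $s_r$ differ in at least $p/4$ places, and their average has norm $o(1)$. The matrix $R$ of Definition 1.1 has eigenvalues in $\{1/3,1,3\}$. So the separation is at least $\sqrt p/9\ge\ln k$.

For even $h$, the tensor $T_h=\frac1k\sum_rs_r^{\otimes h}$ satisfies
$$\mathbb E\|T_h-\mathbb ET_h\|_F^2\le p^h/k\le100^h(2h)!\le(20h)^{2h}.$$
By Markov's inequality, with probability at least $14/15$ we have $\|T_h-\mathbb ET_h\|_F\le(40h)^h$ for all even $h$. A form of even degree $h$ whose coefficient tensor has norm $\tau$ is $\le_{\rm sos}\tau\|a\|^h$. Together with Fact 3.1, this gives
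$$\tfrac1k\textstyle\sum_r\langle s_r,a\rangle^h\le_{\rm sos}(41h)^h\|a\|^h.\tag{4.3}$$

Conditioned on all labels, $\nu$ is $\mathcal N(0,\Sigma)$ with $\frac12I\preceq\Sigma\preceq\frac32I$. This proves (D2).

For (D1), let $B$ be the quadratic part of $F$, so that $2\|B\|_F^2\le\operatorname{Var}_\gamma F$. Write
$$F=\big(F-\mathbb E[F\mid\Sigma]\big)+\langle B,\Sigma-I\rangle+\mathbb E_\gamma F.$$
The $h$th moment of each term is $\le_{\rm sos}O(h)^h(\mathbb E_\gamma F^2)^{h/2}$. For the first term, apply Fact 3.1 given $\Sigma$. The second is a sum of at most 800 terms covered by (4.3). The third is a constant whose square is at most $\mathbb E_\gamma F^2$.

Finally, $\operatorname{Var}_\nu F\ge\frac14\operatorname{Var}_\gamma F$ and $|\mathbb E_\nu F-\mathbb E_\gamma F|=o(\|B\|_F)$. These give the lower bound in (D1). ∎

### 4.3 A Spurious Cluster

*Proof of Theorem 1.5.* Keep the objects of case (a), and set
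$$\nu_r=(1-\tfrac1k)\,\gamma+\tfrac1k\,\mathcal N\big(0,\sigma^2\Pi_r+I-\Pi_r\big).$$
In an eigenbasis of $\Pi_r$, the second Gaussian has all Hermite coefficients at most 1 in absolute value. So $\chi(\nu_r)\le k^{-2}(1-10^{-3})^{-p}=o(1)$, as in (4.2). Conditioning on labels shows that a signed sum of $j\ge m$ copies has projections of density at most $2+k^{-m}/\sigma$. Thus $\nu_r$ is disguised, and Lemma 4.2 applies to it.

Let $P_r$ be the image of $\nu_r$ under
$$x\mapsto\mu_r+\big(\sigma^{-1}\Pi_r+\sigma(I-\Pi_r)\big)x.$$
The second Gaussian maps to $G_r$, so $Q_r=G_r/k$ satisfies $Q_r\le P_r$. The sum $\sum_rQ_r=M$ is certifiably reasonable.

Along $v_r$, the variance of $P_r$ is $\sigma^2$, and that of $P_{r'}$ is at least $\sigma^{-2}/16$. The ratio exceeds $k^{4m}$. ∎

## 5 Intersection Bounds on Average

From now on, implicit constants may depend on $C$, and $A$ is a large constant depending only on $C$. Set
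$$b=\frac\eta{100k^2},\qquad\xi=b^5,\qquad L=\ln(1/\xi)=\Theta(\log(k/\eta)).$$
For independent draws $x_1,\dots,x_4$, write $z=x_1-x_2$ and $z'=x_3-x_4$. Also write $B(z)=z^\top Bz$ and $\|B\|_\Gamma=\|\Gamma^{1/2}B\Gamma^{1/2}\|_F$.

**Definition 5.1 (Tame and Typical Measures).** A probability measure $Q$ is *$\lambda$-tame with scale* $\Gamma\succ0$ if $\Gamma\succeq\lambda I$ and the following hold for all $v\ne0$, intervals $\mathcal I$ and symmetric $B$. Here $\sigma^2=v^\top\Gamma v$.

- **(T1)** $\Pr[|\langle z,v\rangle|>A\sqrt L\,\sigma]\le\xi$.
- **(T2)** $\Pr[\langle x,v\rangle\in\mathcal I]\le A\big((|\mathcal I|+\sqrt\lambda\|v\|)/\sigma\big)^{1/m}+\xi$.
- **(T3)** $\Pr[|B(z)-B(z')|>AL\|B\|_\Gamma]\le\xi$.

A probability measure $P_r$ is *typical* for $(\mu_r,\Sigma_r)$ if the following hold, with $\sigma_r^2=v^\top\Sigma_rv$.

- **(P1)** $\mathbb E\langle x-\mu_r,v\rangle^2\le2\sigma_r^2$ and $\Pr[|\langle x-\mu_r,v\rangle|>A\sqrt L\,\sigma_r]\le\xi$.
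- **(P2)** $\Pr[\langle x,v\rangle\in\mathcal I]\le A(|\mathcal I|/\sigma_r)^{1/m}+\xi$.
- **(P3)** $\Pr[|B(z)-2\langle B,\Sigma_r\rangle|>AL\|B\|_{\Sigma_r}]\le\xi$.

Reasonable distributions are typical and $0$-tame. To see this, work in isotropic coordinates and substitute $vv^\top$ and $B^2$ in (R1). For even $j$ this gives
$$\mathbb E\langle x,v\rangle^{2j}\le O(j)^j\|v\|^{2j},\qquad\mathbb E\|Bx\|^{2j}\le O(j)^j\|B\|_F^{2j}.\tag{5.1}$$
Hence $\mathbb E(x_1^\top Bx_2)^{2j}\le O(j)^{2j}\|B\|_F^{2j}$, and so
$$\mathbb E(B(z)-2\operatorname{tr}B)^{2j}\le O(j)^{2j}\|B\|_F^{2j}.\tag{5.2}$$
Markov's inequality with $j=\Theta(L)$ gives the tail bounds. The interval bounds follow from
$$\Pr[\langle x,v\rangle\in\mathcal I]^m\le\Pr[|\langle y,v\rangle|\le m|\mathcal I|]\tag{5.3}$$
for even $m$, and directly from (R2) for $m=1$. In the certifiable case, (5.1) and (5.2) hold with $\le_{\rm sos}$, because $\|B^2\|_F^2\le_{\rm sos}\|B\|_F^4$.

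**Lemma 5.2 (Average Intersection Bounds from Separation).** Let $P_1,\dots,P_k$ be typical for parameters satisfying (1.1). Let $Q$ be a random measure that is always either zero or $0$-tame. Suppose $Q\ge Q_1+\dots+Q_k$ for nonnegative measures with $Q_r\le2P_r$ and $\mathbb EQ_r\le\frac2kP_r$. Let $\omega_r$ be the mass of $Q_r$. Then for $r\ne r'$,
$$\mathbb E[\omega_r\omega_{r'}]\le\eta/k^2.$$

**Corollary 5.3 (Identifiability).** Let $m\in\{1,2,4\}$, and let $P_1,\dots,P_k$ be $(C,m)$-reasonable, not necessarily certifiably. For a $(C,m)$-reasonable $Q\le\sum_rP_r$, let $\omega_r=\int\frac{dP_r}{d\sum_iP_i}\,dQ$. Call $1-\max_r\omega_r$ the impurity of $Q$.

1. Under (1.1), in any other decomposition of the mixture into $k$ equally weighted $(C,m)$-reasonable distributions, the average impurity is at most $\eta$.
2. Under (1.1) with $\eta/k$ in place of $\eta$, every such $Q$ has impurity at most $\eta$.

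*Proof.* The impurity is at most $\sum_{r\ne r'}\omega_r\omega_{r'}$. Put $Q_r=\frac{dP_r}{d\sum_iP_i}\,Q\le P_r$. For part 1, apply Lemma 5.2 to a uniformly random member of the decomposition. For part 2, apply it to the measure that equals $Q$ with probability $1/k$ and is zero otherwise. ∎

*Proof of Lemma 5.2.* Let $\mathcal E$ be the event that $\omega_r\ge b$ and $\omega_{r'}\ge b$. Outside $\mathcal E$ we have $\omega_r\omega_{r'}\le b$. So it suffices to show that $\mathbb E[\omega_r\omega_{r'}\mathbf 1_{\mathcal E}]\le\eta/(2k^2)$.

For a direction $v$, let $\mathcal I_r$ be the interval of radius $A\sqrt L\sigma_r$ around $\langle\mu_r,v\rangle$. On $\mathcal E$, (P1) shows that at least half of $Q_r$ projects into $\mathcal I_r$, and likewise for $r'$.

**Mean separation.** Let $v$ be the separating direction and $\tau^2=\sigma_r^2+\sigma_{r'}^2$. The intervals $\mathcal I_r$ and $\mathcal I_{r'}$ are at least $\Delta_{\rm mean}\tau/2$ apart. Since $b^2/4>\xi$, on $\mathcal E$ property (T1) forces $\sigma\ge\Delta_{\rm mean}\tau/(2A\sqrt L)$. By (T2), for all $t\ge1$,
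$$Q\big(|\langle x-\mu_r,v\rangle|\le t\tau\big)\le at,\qquad a:=A\big(4A\sqrt L/\Delta_{\rm mean}\big)^{1/m}+\xi.$$
If $\omega_r>2a$, take $t=\omega_r/(2a)$. Then $Q_r$ has mass at least $\omega_r/2$ beyond distance $t\tau$. So in all cases, on $\mathcal E$,
$$\omega_r^2\le2a\,\omega_r+4a\int\frac{|\langle x-\mu_r,v\rangle|}\tau\,dQ_r.$$
The right side is linear in $Q_r$. By (P1), its expectation is at most $\frac2k(2a+4\sqrt2a)\le16a/k$. The same holds for $r'$, and $\omega_r\omega_{r'}\le(\omega_r^2+\omega_{r'}^2)/2$. Finally, (1.1) gives $a\le\eta/(32k)$.

**Spectral separation.** Let $\sigma_{r'}^2\ge\Delta_{\rm spec}\sigma_r^2$ along $v$, and work on $\mathcal E$. Put $R=A\sqrt L(\sigma_r+\sigma)$. Applying (T2) to $\mathcal I_r$ gives $\omega_r\le4A(|\mathcal I_r|/\sigma)^{1/m}$. Treating $\sigma\le\sigma_r$ and $\sigma>\sigma_r$ separately, we get a constant $A'$ with
$$\omega_r\le\varphi(R),\qquad\varphi(u):=\min\big(1,A'(L\sigma_r/u)^{1/m}\big).$$
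The interval $\mathcal I_r$ has $Q$-mass at least $b/2$. By (T1), the points with $|\langle x-\mu_r,v\rangle|>R$ then have $Q$-mass at most $2\xi/b\le b/2$. So at least half of $Q_{r'}$ lies within distance $R$. As $\varphi$ is nonincreasing,
$$\omega_r\omega_{r'}\le2\int\varphi\big(|\langle x-\mu_r,v\rangle|\big)\,dQ_{r'}.$$
The integrand does not depend on $Q$. So the expectation is at most $\frac4k\int\varphi\,dP_{r'}$.

By (P2), $P_{r'}(\varphi>t)\le\theta/t+\xi$, where $\theta=O\big((L/\sqrt{\Delta_{\rm spec}})^{1/m}\big)$. By (1.1), $\theta$ is at most a small constant times $\eta/(kL)$. Hence
$$\int\varphi\,dP_{r'}\le\xi+\theta\big(1+\ln(1/\theta)\big)\le\eta/(8k).$$

**Frobenius separation.** We show that $\mathcal E$ cannot occur. Choose coordinates with $\Sigma_r+\Sigma_{r'}=I$, and let $G=\Sigma_r-\Sigma_{r'}$. Each eigenvalue $u$ of the matrix $R$ in Definition 1.1 gives an eigenvalue $(1-u)/(1+u)$ of $G$. So $\|G\|_{op}\le1$ and $\|G\|_F\ge\Delta_{\rm Frob}/2$.

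We first show that $\Gamma$ has few large eigenvalues. By (T2), there is a constant $c_0\in(0,1)$ such that $\Pr_Q[\langle z,v\rangle^2\le c_0\sigma^2]\le1/4$ for all $v$. Let $e_1,\dots,e_\rho$ be the orthonormal eigenvectors of $\Gamma$ with eigenvalues $\gamma_i>8/c_0$, and put $B_0=\sum_ie_ie_i^\top/\gamma_i$. Then
$$\|B_0\|_\Gamma=\sqrt\rho,\qquad\|B_0\|_{\Sigma_r}\le\sqrt\rho,\qquad\langle B_0,\Sigma_r\rangle\le c_0\rho/8.$$
With probability at least $1/2$, at least half of the terms $\langle z,e_i\rangle^2/\gamma_i$ exceed $c_0$, and then $B_0(z)\ge c_0\rho/2$. On $\mathcal E$, (P3) shows that $B_0(z')\le c_0\rho/4+AL\sqrt\rho$ with probability at least $b^2-4\xi$. Both events occur together with probability greater than $\xi$. So (T3) gives $c_0\rho/4\le2AL\sqrt\rho$, and $\rho=O(L^2)$.

Now let $\Pi$ project onto the orthogonal complement of the $e_i$, and put $B=\Pi G\Pi$. Then
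$$\langle B,G\rangle=\|B\|_F^2\ge\|G\|_F^2-2\rho,\qquad\|B\|_\Gamma\le(8/c_0)\|B\|_F.$$
By (P3) for $r$ and $r'$, with probability at least $(b^2-4\xi)^2>\xi$,
$$B(z)-B(z')\ge2\|B\|_F^2-2AL\|B\|_F.$$
So (T3) gives $\|B\|_F=O(L)$. Hence $\Delta_{\rm Frob}=O(L)$, which contradicts (1.1). ∎

The algorithm needs one more consequence of tameness.

**Lemma 5.4 (Intersection Determines Scale).** Let $Q$ be $\lambda$-tame with scale $\Gamma$, and let $P_r$ be typical. Suppose a measure of mass at least $1/(2k)$ lies below both $Q$ and $2P_r$. Then
$$\Gamma/K_0\preceq\Sigma_r+\lambda I\preceq K_0\Gamma,\qquad K_0=O(k^{2m}L).$$

*Proof.* Fix $v$. The interval $\mathcal I_r$ has $Q$-mass at least $1/(4k)$. So (T2) gives $\sigma=O(k^m\sqrt L)\,(\sigma_r+\sqrt\lambda\|v\|)$.

By (T1), some interval of length $2A\sqrt L\sigma$ has $Q$-mass at least $1-\xi$, and hence $P_r$-mass at least $1/(8k)$. So (P2) gives $\sigma_r=O(k^m\sqrt L)\,\sigma$. Finally, $\lambda I\preceq\Gamma$. ∎

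## 6 Outlier-Robust Clustering at the Threshold

We now prove Theorem 1.4, so $m$ is even. Let $Y_1,\dots,Y_n$ be the input. Let $C_r$ be the index set of the $r$th original cluster, and let $C_r'\subseteq C_r$ be its uncorrupted part.

### 6.1 Algorithm

**Parameters.** Let $C_1$ be the constant from Lemma 6.2 below, and let $K=2K_0$. Let $h$ be the least even integer with $h\ge\log_2(1/\xi)+2$. The parameter $\delta$ ranges over the powers of two in $[(\xi/4)^m/(4C_1),1]$.

Multiplying certificates by powers of $\|v\|^2$, we may use one even $s$ for all these $\delta$, with $2^s\ge2(4/\xi)^m$. Put
$$K_1=(C_1hK^2)^{2h},\qquad\zeta=\min\Big(\frac{\xi^2}{100K^2},\frac1{4hK_1^2}\Big).$$

A list of positive definite matrices is a *warm start at $\lambda$* if for each $r$ it contains some $\hat\Sigma$ with $\hat\Sigma/K\preceq\Sigma_r+\lambda I\preceq K\hat\Sigma$.

**Constraint system.** For a function $F$ of $j$ points, write
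$$\mathbb E_wF=N^{-j}\sum_{i_1,\dots,i_j}w_{i_1}\cdots w_{i_j}F(Y_{i_1},\dots,Y_{i_j}),\qquad\Sigma(w)=\mathbb E_w\,zz^\top.$$
The system $\mathcal A(N,\hat\Sigma,\lambda)$ has indeterminates $w\in\mathbb R^n$ and $\Sigma$, and the following constraints.

- **(A0)** $w_i^2=w_i$ and $\sum_iw_i=N$.
- **(A1)** $\Sigma(w)\preceq3\Sigma$, $\ \Sigma\preceq K\hat\Sigma$, and $\Sigma(w)+\lambda I\succeq\hat\Sigma/K$.
- **(A2)** $\mathbb E_w\langle z,v\rangle^{4h}\le_{\rm sos}(C_1hK\,v^\top\hat\Sigma v)^{2h}$.
- **(A3)** $\mathbb E_w(B(z)-B(z'))^{2h}\le_{\rm sos}(C_1h)^{2h}\big(\mathbb E_w(z^\top Bz')^2\big)^h$.
- **(A4)** $\mathbb E_w\,q_\delta(\langle y,v\rangle,v^\top\Sigma v)\le_{\rm sos}C_1\delta\,(v^\top\Sigma v)^s$ for each $\delta$.

As usual, we encode (A1)–(A4) as equations, with auxiliary variables for the Gram factors. For each real $v$ or $B$, the slack is then a sum of squares modulo these equations.

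A pseudo-expectation for this system defines
$$u=\tilde{\mathbb E}w,\qquad Q=\frac1N\sum_iu_i\delta_{Y_i},\qquad\Gamma=\tilde{\mathbb E}\Sigma(w)+\lambda I.$$
It also defines a probability distribution $\pi_j$ on $j$-tuples of indices, with masses $N^{-j}\tilde{\mathbb E}[w_{i_1}\cdots w_{i_j}]$. These distributions are consistent under taking marginals, and $\pi_1=u/N$. We call the pseudo-expectation *decorrelated* if $d_{TV}(\pi_{4h},\pi_1^{\otimes4h})\le\zeta$.

> **Algorithm 6.1 (Clustering Across Scales).**
>
> **Given:** $Y_1,\dots,Y_n$.
>
> **Output:** a partition into at most $k$ parts.
>
> **Operation:** Start with $\mathcal L=\{\kappa I\}$. Run steps 1–3 for $\lambda=\kappa,\kappa/2,\dots$, down to the first value that is at most 1, and then for $\lambda=0$.
>
> 1. Find a mixture of pseudo-expectations for the systems $\mathcal A(N,\hat\Sigma,\lambda)$, over $\hat\Sigma\in\mathcal L$ and integers $N\in[\frac n{2k},\frac nk]$. Require $\mathbb Eu_i\le1/k$ for all $i$, and $\mathbb E\sum_iu_i\ge(1-\epsilon)n/k$.
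> 2. Split each pseudo-expectation into branches by conditioning, as in Lemma 6.3. Set $u=0$ on the branches that are not decorrelated.
> 3. Choose at most $n+1$ branches whose vectors $u$ have $\mathbb Eu$ in their convex hull. Replace $\mathcal L$ by the matrices $\Gamma$ of those with $u\ne0$.
>
> Finally, let $W=k\,\mathbb E[uu^\top]$, averaged over all branches from the last run of step 2. By exhaustive search, choose $k$ rows of $W$ that minimize the total $\ell_1$ distance from each row to its nearest chosen row. Output the resulting partition.

Step 1 is a single semidefinite program in the unnormalized functionals. Step 3 is possible by Carathéodory's theorem. The analysis rests on three lemmas.

**Lemma 6.2 (True Clusters Are Feasible).** There is a constant $C_1$, depending only on $C$, such that the following holds for all $r$ with probability at least $0.99$. The empirical measure $P_r$ of the original cluster is typical. Moreover, $w=\mathbf 1_{C_r'}$ and $\Sigma=\Sigma_r$ satisfy $\mathcal A(|C_r'|,\hat\Sigma,\lambda)$ whenever $\hat\Sigma/K\preceq\Sigma_r+\lambda I\preceq K\hat\Sigma$.

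**Lemma 6.3 (Conditioning Decorrelates).** There is $\ell\le(2k)^{O(h)}/(\zeta\xi)^2$ with this property. Conditioning on the values of $\ell$ random coordinates of $w$ gives a decorrelated branch with probability at least $1-\xi$.

**Lemma 6.4 (Decorrelated Implies Tame).** On a decorrelated branch of degree at least $s\cdot\m(k/\eta)$, the measure $Q$ is $\lambda$-tame with scale $\Gamma$. Here $\m$ is a fixed polynomial, and the constant $A$ does not depend on $K$.

*Proof of Theorem 1.4.* Assume the conclusion of Lemma 6.2. The initial list is a warm start at $\lambda=\kappa$.

**Maintaining the warm start.** Suppose $\mathcal L$ is a warm start at $\lambda$. The uniform mixture of the vectors $\mathbf 1_{C'_r}$ is feasible in step 1. After step 2,
$$\mathbb Eu_i\le1/k,\qquad\mathbb E\textstyle\sum_iu_i\ge(1-\epsilon-\xi)n/k.\tag{6.1}$$
It follows that
$$\sum_{i\in C_r'}\mathbb Eu_i\ge\frac{|C'_r|}k-\frac{(\epsilon+\xi)n}k\ge\frac n{2k^2}.$$
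Let $Q_r$ be the part of $Q$ indexed by $C'_r$, so that $Q_r\le2P_r$. On some branch chosen in step 3, $Q_r$ has mass at least $1/(2k)$. By Lemmas 6.4 and 5.4, that branch has $\Gamma/K_0\preceq\Sigma_r+\lambda I\preceq K_0\Gamma$.

So the new list is a warm start at $\lambda/2$. Because $\Sigma_r\succeq I$, it is also a warm start at 0 when $\lambda\le1$.

**Block structure.** In the last run, $Q$ is zero or $0$-tame, and $\mathbb EQ_r\le\frac2kP_r$. Lemma 5.2 therefore shows that the entries of $W$ between different sets $C'_r$ sum to at most $\eta n^2/k$. By (6.1) and Jensen's inequality, the entries between uncorrupted points sum to at least $(1-2\epsilon-\xi)^2n^2/k$. All entries lie in $[0,1]$, and their total is at most $n^2/k$.

Let $W^*$ be the 0/1 matrix indicating pairs in the same $C_r$. These bounds give
$$\|W-W^*\|_1=O(\eta+\epsilon)\,n^2/k.$$

**Rounding.** Choose in each cluster the row of $W$ closest to that cluster's row of $W^*$. This choice has cost at most $2\|W-W^*\|_1$. So the matrix $\hat W$ of assigned centers has $\|\hat W-W^*\|_1\le3\|W-W^*\|_1$.

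Call $i$ bad if $\|\hat W_i-W_i^*\|_1\ge n/k$. There are $O(\eta+\epsilon)n$ bad points. Distinct rows of $W^*$ are at distance $2n/k$, so good points of different clusters have different centers.

If $e$ clusters are entirely bad, then at most $e$ others have good points assigned to more than one center. All remaining good points are classified correctly. The number of errors is therefore at most twice the number of bad points.

**Running time.** We have $1/\zeta=(k/\eta)^{O(L)}$, so pseudo-expectations of degree $s\cdot(k/\eta)^{O(L)}$ suffice. There are $O(\log\kappa)$ runs, and the list never has more than $n+1$ members. ∎

### 6.2 Feasibility and Conditioning

*Proof of Lemma 6.2.* Work in coordinates where component $r$ is isotropic. The population satisfies (5.1), (5.2) and the anti-concentration certificates with $\le_{\rm sos}$.

For $n\ge n_0d^{O(s)}$, Chebyshev's inequality makes the empirical coefficient tensors of these forms as close as we like to their means in Frobenius norm. So the certificates hold for $P_r$ with doubled constants, and $\mathbb E_{P_r}zz^\top$ is within $0.1$ of $2I$ in operator norm.

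Markov's inequality gives (P1) and (P3). Property (P2) follows from (5.3), using the smallest allowed $\delta\ge m|\mathcal I|$ for a unit vector $v$. If there is no such $\delta$, (P2) is trivial.

The set $C_r'$ omits at most a $c$-fraction of $C_r$. Cauchy–Schwarz and (5.1) with $j=2$ give $I\preceq\Sigma(w)\preceq3I$ for small $c$. This proves (A1), and also the quadratic inequality $\|B\|_F^2\le\mathbb E_w(z^\top Bz')^2$.

The left sides of (A2)–(A4) are averages of sums of squares in $v$ or $B$. For (A4), this is because $f_\delta$ is even and nonnegative. Restricting to $C_r'$ therefore multiplies these averages by at most 2 in the order $\le_{\rm sos}$. The three constraints follow. ∎

*Proof of Lemma 6.3.* We follow [BRS11, RT12]. Any sufficiently small set of coordinates of $w$ has an actual joint distribution. Let $H_\ell\in[0,1]$ be the average entropy of a random coordinate given $\ell$ independent random coordinates. This sequence is nonincreasing.

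Put $T=4h$. For any integer $J$, some $\ell\le TJ$ has $H_\ell-H_{\ell+T}\le1/J$. After conditioning on $\ell$ coordinates, consider the relative entropy between the joint law of $T$ random coordinates and the product of their marginals. Its average is
$$\sum_{i<T}(H_\ell-H_{\ell+i})\le T/J.$$
By Pinsker's inequality, the expected value of $d_{TV}(\pi_T,\pi_1^{\otimes T})$ is at most $(2k)^T\sqrt{T/J}$. Choose $J$ to make this at most $\zeta\xi$, and apply Markov's inequality. The algorithm finds $\ell$ by trying every value. ∎

### 6.3 From Pseudo-Expectations to Tame Measures

*Proof of Lemma 6.4.* By (A1), $\hat\Sigma\preceq K\Gamma$. In particular, $\Gamma\succ0$.

**Property (T3).** Choose coordinates with $\Gamma=I$, and normalize $\|B\|_F=1$. Then (A2) gives $\mathbb E_w\langle z,v\rangle^{4h}\le K_1\|v\|^{4h}$. Apply this with $v=Bz'$ for each fixed pair of data points, and then to the rows of $B$. Minkowski's inequality yields
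$$\mathbb E_{\pi_4}(z^\top Bz')^{4h}\le K_1\,\mathbb E_{\pi_2}\|Bz'\|^{4h}\le K_1^2.$$
Split $4h$ points into $h$ quadruples, and let $F=\prod_{j\le h}(z_j^\top Bz_j')^2$. By Hölder's inequality, $\mathbb E_{\pi_{4h}}F^2\le K_1^2$.

Under $\pi'=\pi_2^{\otimes2h}$, the differences are independent and have second moment $\tilde{\mathbb E}\Sigma(w)\preceq I$. So $\mathbb E_{\pi'}F\le1$. Also $d_{TV}(\pi_{4h},\pi')\le4h\zeta$. Since $F\ge0$, Cauchy–Schwarz on the positive part of $\pi_{4h}-\pi'$ gives
$$\tilde{\mathbb E}\big(\mathbb E_w(z^\top Bz')^2\big)^h=\mathbb E_{\pi_{4h}}F\le1+K_1\sqrt{4h\zeta}\le2.$$
Now (A3) gives $\mathbb E_{\pi_4}(B(z)-B(z'))^{2h}\le2(C_1h)^{2h}$. By Markov's inequality and decorrelation, in the original coordinates,
$$\Pr_Q\big[|B(z)-B(z')|>2C_1h\|B\|_\Gamma\big]\le2\cdot4^{-h}+\zeta\le\xi/2.\tag{6.2}$$

**Property (T1).** We have $\mathbb E_{\pi_2}\langle z',v\rangle^2\le\sigma^2$, so $\Pr_Q[\langle z',v\rangle^2\le4\sigma^2]\ge3/4-\zeta\ge1/2$. Apply (6.2) with $B=vv^\top$, and use the independence of $z$ and $z'$. This gives
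$$\Pr_Q[\langle z,v\rangle^2>(2C_1h+4)\sigma^2]\le\xi.$$

**Property (T2).** Fix $v$ and $\mathcal I$. Put
$$S=v^\top\Sigma v,\qquad U=\frac1N\sum_{i:\langle Y_i,v\rangle\in\mathcal I}w_i,\qquad a=\tilde{\mathbb E}U.$$
Here $a$ is the $Q$-mass that we must bound, and we may assume $a\ge\xi$. The constraints give $0\le U\le1$ and $0\le S\le K^2\sigma^2$. Decorrelation gives $\tilde{\mathbb E}(U-a)^2\le\zeta$.

Let $\beta=(a/4)^m/2$, and choose an allowed $\delta$ with $\beta/2<C_1\delta\le\beta$. For every real $\tau$, the inequality $q_\delta(\tau,S)\ge S^s-(\tau/\delta)^{2s}$ holds on $S\ge0$. If $m$ points project into $\mathcal I$, their alternating sum has $|\langle y,v\rangle|\le m|\mathcal I|$. Keeping only these tuples in (A4), we obtain a sum-of-squares proof of
$$(U^m-\beta)\,S^s\le X,\qquad X:=(m|\mathcal I|/\delta)^{2s}.\tag{6.3}$$

Let $\rho=(100K^2)^{-s}$, and let $\mathcal J(t)=\Pr[\mathrm{Bin}(j,t)\ge3aj/8]$ for a sufficiently large $j=O(\log(1/\rho)/a)$. This is a polynomial of degree at most $j$, with values in $[0,1]$ on $[0,1]$. By Chernoff bounds, it is at most $\rho$ on $[0,a/4]$ and at least $1/2$ on $[a/2,1]$. So on $[0,1]$,
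$$\mathcal J(t)(t^m-\beta)\ge\beta\mathcal J(t)-\rho,\qquad1\le2\mathcal J(t)+4(t-a)^2/a^2.\tag{6.4}$$
Both inequalities are univariate, so both have sum-of-squares proofs.

Multiply (6.3) by $\mathcal J(U)$ and use the first inequality in (6.4). This gives
$$\beta\,\tilde{\mathbb E}[\mathcal J(U)S^s]\le X+\rho(K^2\sigma^2)^s.$$
We have $\beta^{-1/s}\le2$ and $\tilde{\mathbb E}\mathcal J(U)\le1$. So Hölder's inequality gives
$$\tilde{\mathbb E}[\mathcal J(U)S]\le2(m|\mathcal I|/\delta)^2+\sigma^2/50.$$
Now multiply the second inequality in (6.4) by $S$:
$$\tilde{\mathbb E}S\le2\tilde{\mathbb E}[\mathcal J(U)S]+4\zeta K^2\sigma^2/a^2\le4(m|\mathcal I|/\delta)^2+0.08\,\sigma^2.$$
By (A1), $\sigma^2\le3\tilde{\mathbb E}S+\lambda\|v\|^2$. Since $\delta=\Omega(a^m)$, we conclude that $\sigma=O(|\mathcal I|/a^m+\sqrt\lambda\|v\|)$. This is (T2).

In all three properties, the final constants depend only on $C_1$. ∎
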